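# One Inequality for Partitioning a Tree into Single-Center Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some $p\ge 1$ of the $n$ vertices of a tree are centers, the others are units, and every unit-center pair has an arbitrary real cost. A cheapest partition of the tree into subtrees with one center each is required. Apollonio, Lari, Ricca, Simeone, and Puerto gave two separate arguments for this problem: one for the integrality of its set packing formulation, and one for its solvability in $O(np)$ time. We obtain both results from a single inequality, which is checked by inspecting signs and then summed over the vertices. The proof is self-contained and uses no closure subproblems, optimality principle, duality theorem, or perfect graphs. We also show that their second, branching formulation is not integral in general.

**Keywords:** tree partitioning; generalized packing problem; integral polytopes; linear time algorithms

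## 1. INTRODUCTION

Let $T=(V,E)$ be a tree with $n$ vertices, let $S\subseteq V$ be a set of $p\ge1$ *centers*, and call the vertices of $U=V\setminus S$ *units*. Serving unit $i$ from center $s$ costs $c_{is}\in\mathbb R$. A partition of $V$ is *centered* if each of its classes induces a subtree and contains exactly one center, which serves the whole class. We study the following problem.

**Minimum Cost Centered Partition Problem (MCP):** Given $(T,S,c)$, find a centered partition for which the sum of the service costs of the units is least.

The problem arises in districting and in the design of service zones [2]. It is NP-hard on general graphs [4], and other objective functions are treated in Ref. [9]. For trees, the main result of Apollonio et al. [2] has two parts: the natural linear relaxation is integral (their Theorem 1 and Corollary 1), and MCP can be solved in $O(np)$ time (their Section 3). They approach the first part by decomposing fractional points, and the second by a dynamic program that calls a minimum weight closure algorithm.

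The closest earlier work is that of Bárány, Edmonds, and Wolsey [3] on polyhedra and algorithms for packing subtrees of a tree. It was continued by Aghezzaf, Magnanti, and Wolsey [1] and is surveyed in Ref. [10]. Integrality already follows from that theory, in two stages: one describes the subtrees available to a single center, and then proves that these descriptions can be pasted together. Alternatively, one can slice a fractional point into subtrees and invoke the perfection of chordal graphs (compare Theorem 2 of Ref. [2]). For the algorithmic part alone, one can use the standard dynamic program over vertex-center pairs, as in Refs. [5, 11], but its usual analysis concerns integral solutions only.

Our goal is to replace these stages by one step. A three-line recursion yields an inequality, (7) below, whose sum over the vertices bounds every *fractional* solution. A top-down pass then builds an *integral* solution that meets the bound. This proves the integrality of the relaxation and the correctness of the algorithm at the same time. The statements are known and the recursion is of a familiar kind, whose sources are given in Remark 1. Our contribution is the direct verification, which is shorter than any other proof of the two results known to us.

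Section 2 presents the model, states the theorem, and derives the two results from it. Section 3 proves the theorem. Section 4 contains further remarks, including two corrections to Ref. [2].

## 2. A LINEAR PROGRAMMING MODEL FOR TREES

For $i\in V$ and $s\in S$ with $i\ne s$, let $j(i,s)$ be the neighbor of $i$ on the path from $i$ to $s$. We introduce a variable $y_{is}$ for every vertex $i$, centers included, and every center $s$. Let $R$ be the polytope defined by

$$
y_{is}\ge 0,\qquad \sum_{t\in S}y_{it}\le 1\qquad (i\in V,\ s\in S), \tag{1}
$$

$$
y_{is}\le y_{j(i,s)\,s}\qquad (i\in V,\ s\in S,\ i\ne s). \tag{2}
$$

Order constraints such as (2) go back at least to Zoltners and Sinha [13]; see Ref. [8] for a recent study.

At an integral point, read $y_{is}=1$ as "$s$ serves $i$". By (1), each vertex is served by at most one center. By (2), the set served by $s$ is empty or induces a subtree containing $s$. Thus the centered partitions are exactly the integral points of $R$ at which every vertex is served and every center serves itself.

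Let $Q$ be the face of $R$ on which $y_{ss}=1$ for all $s\in S$. Let $P$ be the face of $Q$ on which $\sum_s y_{is}=1$ for all $i\in U$. Ref. [2] works with trees whose centers are the leaves. In that case the variables of the centers are constant on $Q$, and the constraints (2) involving them follow from (1). Dropping these variables gives exactly the polytopes called $Q$ and $P$ there. We make no assumption on the position of the centers.

**Theorem 1.** *Let $T$ be a tree and $S$ a nonempty set of its vertices. For every benefit vector $b\in\mathbb R^{V\times S}$, the maximum of $b\cdot y$ over $R$ is attained at a $0,1$ point, which can be found with $O(np)$ additions, subtractions, and comparisons.*

**Corollary 1.** *The polytopes $R$, $Q$, and $P$ are integral.*

**Proof.** Each extreme point of $R$ is the unique maximizer of some linear function, so it is a $0,1$ point. The extreme points of the faces $Q$ and $P$ are extreme points of $R$. ∎

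In the terminology of Ref. [2], the integrality of $Q$ says that the constraint matrix is perfect.

**Corollary 2.** *MCP on a tree, with arbitrary real costs, can be solved in $O(np)$ time.*

**Proof.** Put $\Gamma=\sum_{i,s}|c_{is}|$ and $M=2\Gamma+1$. Set $b_{is}=M-c_{is}$ for units $i$, $b_{ss}=M$ for centers $s$, and $b_{ts}=0$ for distinct centers $t,s$.

A centered partition exists: start from the centers and repeatedly attach an unserved unit to the class of a served neighbor. A centered partition of cost $\gamma$ has benefit $nM-\gamma\ge nM-\Gamma$. At any other integral point of $R$, some vertex is unserved or some center is served by another one, so the benefit is at most $(n-1)M+\Gamma<nM-\Gamma$. Hence the point supplied by Theorem 1 is a cheapest centered partition. ∎

## 3. A LINEAR TIME ALGORITHM AND ITS PROOF

Root $T$ at any vertex $r$. Let $f(i)$ be the father of $i$, and let $S_i$ be the set of centers among $i$ and its descendants. Write $y_i$ for the row $(y_{is})_{s\in S}$, and similarly for other arrays. We give $r$ a fictitious father that is never served, so that $y_{f(r)}=0$.

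There is one constraint (2) for each edge and each center $s$, and it says that $y$ does not decrease when the edge is crossed towards $s$. So, given (1), the constraints (2) are equivalent to the following conditions for all $i\in V$:

$$
y_{is}\ge y_{f(i)s}\ \text{ if } s\in S_i,\qquad\qquad y_{is}\le y_{f(i)s}\ \text{ if } s\notin S_i. \tag{3}
$$

At the root, (3) only repeats nonnegativity, because $S_r=S$.

Working from the leaves upwards, define

$$
a_{is}=b_{is}+\sum_{k\text{ child of }i}g_{ks}, \tag{4}
$$

$$
m_i=\max\bigl(\{0\}\cup\{a_{is}:s\in S_i\}\bigr), \tag{5}
$$

$$
g_{is}=\begin{cases}a_{is}-m_i & \text{if } s\in S_i,\\ \max\{0,\ a_{is}-m_i\} & \text{if } s\notin S_i.\end{cases} \tag{6}
$$

Informally, $g_{is}$ is what the subtree at $i$ gains when $s$ serves the father of $i$. If $s\in S_i$, then $i$ must follow its father, possibly at a loss. Otherwise it follows only if this pays. The complete procedure is given in Figure 1.

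```
algorithm PACK
input:  a rooted tree T, centers S, benefits b
output: a 0,1 point of R of maximum benefit
begin
  for each vertex i, children before fathers, do
     compute S_i, and then a_i, m_i, g_i by (4)-(6);
  for each vertex i, fathers before children, do
     (A) if f(i) is served by a center s, and (s ∈ S_i or a_is > m_i),
            then serve i by s;
     (B) otherwise serve i by a center t ∈ S_i with a_it = m_i,
            or leave i unserved if there is no such t;
end
```

FIG. 1. The two passes of the algorithm.

**Proof of Theorem 1.** *The bound.* For every $y\in R$ and every vertex $i$,

$$
a_i\cdot y_i\ \le\ m_i+g_i\cdot y_i\ \le\ m_i+g_i\cdot y_{f(i)}. \tag{7}
$$

The first step follows from (1), since $a_{is}\le m_i+g_{is}$ and $m_i\ge0$. The second holds term by term by (3), since $g_{is}\le0$ for $s\in S_i$ and $g_{is}\ge0$ for $s\notin S_i$.

By (4), we have $\sum_i a_i\cdot y_i=b\cdot y+\sum_i g_i\cdot y_{f(i)}$. So when (7) is summed over all $i$, the terms in $g$ cancel and leave

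$$
b\cdot y\ \le\ \sum_{i\in V}m_i. \tag{8}
$$

Equality holds if the two ends of (7) agree for every $i$.

*The bound is attained.* Let $y$ be the $0,1$ point built by PACK. It satisfies (1). Fix a vertex $i$.

In case (A), $y_i=y_{f(i)}$, so (3) holds. Also $g_{is}=a_{is}-m_i$ for the common center $s$, so both ends of (7) equal $a_{is}$.

In case (B), the father is either unserved or served by some $s\notin S_i$ with $g_{is}=0$. Hence $y_{f(i)}$ vanishes on $S_i$, while $y_i$ vanishes outside $S_i$, so (3) holds. Moreover, $g_i\cdot y_{f(i)}=0$ and $a_i\cdot y_i=m_i$, where we use that $m_i=0$ if $i$ is left unserved. So both ends of (7) equal $m_i$.

Thus $y\in R$, and $y$ attains (8). The operations are counted in Section 3.1. ∎

### 3.1. Complexity Analysis

Store each $S_i$ as a vector of $p$ bits. A vertex with $d$ children takes $O((d+1)p)$ operations in the first pass and $O(p)$ in the second. The total is $O(np)$, the size of the table of benefits.

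The numbers also stay small. Let $\beta=\max_{i,s}|b_{is}|$. The $m_i$ are nonnegative and add up to the optimum, which is at most $n\beta$. By induction, each $a_{is}$ and each $g_{is}$ is a sum of terms $b_{ks}$ and $-m_k$, with each term used at most once. Its absolute value is therefore at most $2n\beta$. Since no division occurs, the algorithm is strongly polynomial on rational data.

## 4. FURTHER REMARKS

**Remark 1.** The ingredients of (4)–(6) are classical. Computing vertex prices from the leaves upwards and choosing subtrees from the root downwards is the scheme of Frank's algorithm for chordal graphs [6] and of Refs. [3, 10]. The $m_i$ play the role of the "lower weights" of Ref. [2]. The truncation at zero is the delete-or-contract rule for closures in trees [7]. Shifting terms along edges so that they cancel in a sum is known as reparametrization in graphical models [12].

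The saving comes from the fact that the signs of $g_i$ match the directions of the inequalities (3). This lets us apply the recursion directly to a fractional point, without decomposing that point or interpreting any intermediate quantity as an optimum. We have not made a line-by-line comparison with the full texts of Refs. [1, 3, 10], and we claim no priority for the recursion.

**Remark 2.** The derivation of (8) adds up the constraints with multiplier $m_i$ on the $i$th row sum and multiplier $|g_{is}|$ on the order constraint for the edge $if(i)$ and the center $s$. These multipliers form an optimal dual solution, and they are integers when $b$ is integral. Hence the system (1)–(2) is totally dual integral.

The last two remarks use the tree with two adjacent units $u,v$, centers $1,2$ adjacent to $u$, and center $3$ adjacent to $v$. Variables that are not listed are zero.

**Remark 3.** The proof of Theorem 1 in Ref. [2] has a gap, which Corollary 1 closes. That proof sets $H_s=\{i\in U:y_{is}>0\}$ and asserts that $\{s\}\cup\bigl(H_s\setminus\bigcup_{t<s}H_t\bigr)$ induces a subtree. At the point of $Q$ with $y_{u1}=y_{u2}=y_{v2}=\frac12$, this set for $s=2$ is $\{2,v\}$, which is not connected.

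**Remark 4.** Theorem 4 of Ref. [2] asserts that the relaxation $K$ of a second formulation is integral as well. We do not reprove it, because it is false as stated. The polytope $K$ has nonnegative variables $x_{ij}$ for the arcs and $y_{is}$ for the unit-center pairs, subject to the following constraints:

- $x_{ij}+x_{ji}\le1$ for each edge $ij$;
- the $x$-values leaving a unit add up to $1$, and those leaving a center are $0$;
- $y_{is}\le x_{hk}$ for each arc $(h,k)$ on the path from $i$ to $s$.

At an integral point each unit has one outgoing arc, so $y_{v1}+y_{v2}+y_{v3}\le1$. However, the point

$$
x_{u1}=x_{u2}=x_{vu}=x_{v3}=\tfrac12,\qquad y_{v1}=y_{v2}=y_{v3}=\tfrac12
$$

belongs to $K$, and there this sum is $\frac32$. So $K$ is not the convex hull of its integral points. Corollaries 1 and 2 do not depend on this formulation.

## REFERENCES

[1] E.H. Aghezzaf, T.L. Magnanti, and L.A. Wolsey, Optimizing constrained subtrees of trees, Math Program 71 (1995), 113–126.

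[2] N. Apollonio, I. Lari, F. Ricca, B. Simeone, and J. Puerto, Polynomial algorithms for partitioning a tree into single-center subtrees to minimize flat service costs, Networks 51 (2008), 78–89.

[3] I. Bárány, J. Edmonds, and L.A. Wolsey, Packing and covering a tree by subtrees, Combinatorica 6 (1986), 221–233.

[4] R. Cordone, A short note on graph tree partition problems with assignment or communication objective functions, Internal Report DEI 2001.7, Politecnico di Milano, 2001.

[5] J. Eube, K. Luo, D. Reineccius, H. Röglin, and M. Schmidt, Connected $k$-median with disjoint and non-disjoint clusters, arXiv:2507.02774, 2025.

[6] A. Frank, Some polynomial algorithms for certain graphs and hypergraphs, Proc 5th British Combinatorial Conference, Congr Numer 15 (1976), 211–226.

[7] P.L. Hammer and B. Simeone, Order relations of variables in 0–1 programming, Ann Discrete Math 31 (1987), 83–112.

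[8] I. Jolly and A. Buchanan, A guide to inexact contiguity constraints, preprint, Optimization Online, 2026.

[9] I. Lari, J. Puerto, F. Ricca, and A. Scozzari, Partitioning a graph into connected components with fixed centers and optimizing cost-based objective functions or equipartition criteria, Networks 67 (2016), 69–81.

[10] T.L. Magnanti and L.A. Wolsey, Optimal trees, Network models, Handbooks in Operations Research and Management Science, Vol. 7, North-Holland, Amsterdam, 1995, pp. 503–615.

[11] A. Tamir, An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs, Oper Res Lett 19 (1996), 59–64.

[12] M.J. Wainwright, T.S. Jaakkola, and A.S. Willsky, MAP estimation via agreement on trees: Message-passing and linear programming, IEEE Trans Inform Theory 51 (2005), 3697–3717.

[13] A.A. Zoltners and P. Sinha, Sales territory alignment: A review and model, Manag Sci 29 (1983), 1237–1256.
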